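# Canonical Noise Distributions under General Sensitivity Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise is *canonical* for a tradeoff function $f$ when its worst-case privacy guarantee is exactly $f$-differential privacy. Awan and Dong proved that a log-concave canonical noise distribution (CND) exists on the line precisely when $f$ is infinitely divisible, and asked which tradeoff/norm pairs admit multivariate CNDs. We extend their theorem to every dimension and norm: a two-point inequality decides whether one log-concave distribution is, up to scale, canonical for an entire infinitely divisible family. We then settle the existence question for every norm whose unit ball has a vertex, including $\ell_1$, $\ell_\infty$ and all other polyhedral norms. For these norms, pure $\epsilon$-DP is the *only* nontrivial guarantee without a multivariate CND. This conclusion fails for every norm without a vertex. Finally, we show that $(\epsilon,\delta)$-DP with $\delta>0$ has a CND for every norm.

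## 1 Introduction

Differential privacy (DP) limits what a released statistic reveals about any one person (Dwork et al., 2006). In the $f$-DP formulation of Dong, Roth and Su (2022), the limit is a curve $f$ that bounds the error probabilities of every test between adjacent databases. Once a curve has been chosen, one would like a mechanism that attains it.

Awan and Vadhan (2023) showed that for scalar statistics this can always be done by adding noise, and called such noise *canonical*. Awan and Dong (2022) proved that the noise can be log-concave if and only if $f$ is infinitely divisible. For vector statistics they gave two sufficient conditions: infinite divisibility under $\ell_1$-sensitivity, and a $d$-fold tensor decomposition under $\ell_\infty$-sensitivity. For arbitrary norms they treated Gaussian DP and $(0,\delta)$-DP, and they showed that pure DP has no multivariate CND. Their work leaves two questions:

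> 1. What replaces the log-concave characterization in higher dimensions?
> 2. Which tradeoff functions have a multivariate CND for a given norm?

**Our Contributions** The one-dimensional theorem produces a log-concave distribution whose rescalings are canonical for a whole family $\{f_t\}$. Theorem 3.2 gives a necessary and sufficient condition for the same conclusion under any norm on $\mathbb R^d$. If the unit ball has a vertex, the condition always holds. For $\ell_2$ and $d\ge2$, it says that the one-dimensional CND is strongly log-concave.

For the second question, divisibility and decomposability turn out to be unnecessary. If the unit ball has a vertex, every nontrivial symmetric tradeoff function other than pure DP has a CND (Theorem 4.1). No other norms have this property (Theorem 4.3). If $f(1)<1$, as for $(\epsilon,\delta)$-DP with $\delta>0$, a CND exists for every norm (Theorem 4.2).

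**Organization** Section 2 fixes notation. Section 3 treats log-concave noise, Section 4 treats general tradeoff functions, and Section 5 describes what remains open. The main text contains proof sketches, and the Appendix contains complete proofs.

**Related Work** The closest work is Awan and Dong (2022), and we know of no later progress on its multivariate existence question. Awan and Ramasethu (2023) study optimality and discrete versions of CNDs in one dimension. Vinterbo (2022) calibrates scalar log-concave noise exactly; the multivariate extension in that paper has since been declared invalid by its author. Zhang, Ould Haye and Zhao (2026) calibrate products of generalized Gaussians under coordinatewise sensitivity. Dong, Su and Zhang (2021) show that many high-dimensional log-concave mechanisms have nearly Gaussian tradeoff functions in typical directions, whereas CNDs concern the worst direction.

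Several of our tools have earlier sources. The passage between shift inequalities and their infinitesimal forms follows Bobkov (1999). Our two-point inequality is modeled on the reverse Bobkov-type inequalities studied by Barthe, Cordero-Erausquin and Fradelizi (2001). Our constructions build on the staircase densities of Geng and Viswanath (2016), the recursion of Awan and Vadhan (2023), and the $K$-norm densities of Hardt and Talwar (2010). The necessity arguments borrow the use of lines and Busemann functions from the splitting theorem of Cheeger and Gromoll (1971).

## 2 Differential privacy basics

We describe a test by its acceptance probability $\phi$, a measurable function with values in $[0,1]$. In the orientation of Awan and Dong, the *tradeoff function* of two distributions is
$$T(P,Q)(\alpha)=\inf\{\mathbb E_Q\phi:\mathbb E_P\phi\ge\alpha\}.$$
It is convex. It is *symmetric* if it equals $T(Q,P)$, and *nontrivial* if it is not the identity. All target functions $f$ below are symmetric and nontrivial.

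We write $f_{\epsilon,\delta}$ for the tradeoff function of $(\epsilon,\delta)$-DP, and $\otimes$ for the operation induced by products of distributions. The sensitivity norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$.

### 2.1 Canonical noise distributions

**Definition 2.1** (Awan and Dong, 2022). A random vector $N\in\mathbb R^d$ with density $g$ is a *CND* for $f$ with respect to $\|\cdot\|$ if

1. $T(N,N+z)\ge f$ whenever $\|z\|\le1$;
2. $T(N,N+v)=f$ for some $\|v\|\le1$;
3. for every such $v$ and every $p$, the ratio $g(p+tv-v)/g(p+tv)$ is nondecreasing in $t$;
4. $g$ is even.

As in their paper, points where the ratio is $0/0$ are ignored. Every log-concave density satisfies property 3.

**Definition 2.2.** A family $\{f_t\}_{t>0}$ of nontrivial symmetric tradeoff functions is *infinitely divisible* if $f_s\circ f_t=f_{s+t}$ and $f_t\to\mathrm{Id}$ as $t\downarrow0$.

**Theorem 2.3** (Awan and Dong, 2022, Theorems 3.3 and 4.8).

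1. *The infinitely divisible families are exactly those of the form $f_t(\alpha)=F(F^{-1}(\alpha)-t)$, where the cdf $F$ has an even log-concave density. If $X\sim F$, then $X/t$ is a CND for $f_t$ for every $t>0$.*
2. *For $d\ge2$ and $\epsilon>0$, the function $f_{\epsilon,0}$ has no CND under any norm.*

### 2.2 Vertices and privacy loss

A linear functional $\nu$ *supports* the unit ball at a unit vector $v$ if $\nu(v)=1$ and $|\nu(z)|\le\|z\|$ for all $z$.

**Definition 2.4.** A unit vector $v$ is a *vertex* if its supporting functionals span the dual space. Equivalently, for some $\nu$ with $\nu(v)=1$ and some $c>0$,
$$|\nu(z)|+c\,\|z-\nu(z)v\|\le\|z\|\qquad\text{for all }z.\tag{1}$$

Both conditions say that the supporting functionals have nonempty interior within the hyperplane $\{\nu:\nu(v)=1\}$. Every polyhedral norm has a vertex. For $d\ge2$ and $1<p<\infty$, the $\ell_p$ norm has none.

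Set $\Lambda_f=|\log f'(\alpha)|\in[0,\infty]$, with $\alpha$ uniform on $(0,1)$. Then $\mathbb P(\Lambda_f=\infty)=1-f(1)$. Also, $\Lambda_f$ is a finite constant $\epsilon$ exactly when $f=f_{\epsilon,0}$. For a density $g$, set
$$L_z(p)=\log\frac{g(p-z)}{g(p)},\qquad H_z(\gamma)=\int\big(g(p-z)-\gamma g(p)\big)_+\,dp.$$
The next lemma is a form of the standard correspondence between tradeoff functions and privacy profiles (Dong, Roth and Su, 2022).

**Lemma 2.5.** *Let $N$ have an even density.*

1. *$T(N,N+z)\ge T(N,N+z')$ if and only if $H_z\le H_{z'}$ on $[1,\infty)$.*
2. *$T(N,N+z)=f$ if and only if $|L_z(N)|$ has the law of $\Lambda_f$.*

## 3 Log-concave CNDs in any dimension

We first name the conclusion of Theorem 2.3(1), and then determine when it holds for a general norm.

### 3.1 Infinite divisibility and the shape of the unit ball

**Definition 3.1.** A random vector $N$ is a *scalable CND* for a family $\{f_t\}$ if $N/t$ is a CND for $f_t$ for every $t>0$.

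Given an infinitely divisible family, let $F$ be its cdf from Theorem 2.3 and $\rho$ its density. The function $I=\rho\circ F^{-1}$ is positive and concave on $(0,1)$, since $I'(F(x))=(\log\rho)'(x)$ almost everywhere.

**Theorem 3.2.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$. An infinitely divisible family has a log-concave scalable CND if and only if there are a unit vector $v$, a linear functional $\nu$ with $\nu(v)=1$, and $c>0$ such that*
$$|\nu(z)|\,\frac{I(a)+I(b)}2+c\,\|z-\nu(z)v\|\,|a-b|\le\|z\|\,I\Big(\frac{a+b}2\Big)\tag{2}$$
*for all $z\in\mathbb R^d$ and $a,b\in(0,1)$. In that case one such CND is $Xv+Y$, where $X\sim F$ and $Y$ is independent with density proportional to $e^{-2c\|y\|}$ on $\ker\nu$.*

*Proof Sketch.* Tightness at every scale forces the conditional distributions on a family of parallel lines to be translates of $F$. A test with level $a$ on half of these lines and level $b$ on the rest yields (2). Conversely, (2) bounds the derivative of the acceptance probability of every test under translation. ∎

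For $d=1$, inequality (2) is the concavity of $I$, which gives back the one-dimensional conclusion.

### 3.2 Polyhedral, Euclidean and $\ell_p$ sensitivity

**Corollary 3.3.** *Let $d\ge2$, and fix an infinitely divisible family.*

1. *It has a log-concave scalable CND for every norm with a vertex. If $\log\rho$ is affine on some interval, it has one for no other norm.*
2. *Let $1<p<\infty$ and $q=\max\{2,p/(p-1)\}$. It has one for $\ell_p$ if and only if, for some $c>0$ and all $a,b\in(0,1)$,*
$$I\Big(\frac{a+b}2\Big)^{q-1}\Big[I\Big(\frac{a+b}2\Big)-\frac{I(a)+I(b)}2\Big]\ge c\,|a-b|^q.\tag{3}$$
3. *It has one for every norm if and only if it has one for $\ell_2$. This happens if and only if $\rho(x)e^{\kappa x^2/2}$ is log-concave for some $\kappa>0$.*

**Example 3.4.** Let $\rho(x)\propto e^{-|x|^r}$ with $r>1$, and let $d\ge2$. For $1<p\le2$, a log-concave scalable CND for $\ell_p$ exists exactly when
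$$p\le r\le p/(p-1).$$
For $2\le p<\infty$ it exists exactly when $r=2$. The calculation is in Appendix A.2.

## 4 Multivariate CNDs for general tradeoff functions

We now drop log-concavity and scalability and ask only for Definition 2.1. Throughout this section, $d\ge2$.

### 4.1 Pure DP is the only exception for norms with a vertex

**Theorem 4.1.** *Suppose that the unit ball of $\|\cdot\|$ has a vertex. A nontrivial symmetric tradeoff function has a CND with respect to $\|\cdot\|$ if and only if it is not of the form $f_{\epsilon,0}$.*

*Proof Sketch.* We build the log-density from staircases, one for each level of privacy loss. Their steps spread apart as we move away from an axis, and a small periodic term converts this spreading into decay of the density. This is possible when $\Lambda_f$ is nonconstant. A fixed-point argument places the steps so that the privacy loss has the required law. We then compare each admissible shift with the unit shift along the axis. ∎

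For instance, $f_{\epsilon,0}\circ f_{\epsilon,0}$ and $f_{\epsilon,0}\otimes f_{\epsilon,0}$ have CNDs for $\ell_1$ and $\ell_\infty$ in every dimension.

### 4.2 Multivariate CNDs for $(\epsilon,\delta)$-DP under every norm

**Theorem 4.2.** *Every symmetric tradeoff function with $f(1)<1$ has a CND for every norm on $\mathbb R^d$. In particular, this holds for $f_{\epsilon,\delta}$ whenever $\delta>0$.*

*Proof Sketch.* We restrict a function of one coordinate to a slightly tapered solid of revolution. Shortening the axial shift improves privacy to first order, while a transverse shift costs only to second order. The axial shift is therefore the worst one in a thin ellipsoid. ∎

### 4.3 Further exceptions for every norm without a vertex

**Theorem 4.3.** *Suppose that the unit ball has no vertex. If $f$ is nontrivial and $\Lambda_f$ takes values in $\{0,\epsilon\}$ for some finite $\epsilon$, then $f$ has no CND.*

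*Proof Sketch.* The tails of a CND would be constant in a direction tangent to the ball. Moving the tight shift in that direction increases total variation to first order, but does not increase the norm to first order. ∎

Thus the two functions listed after Theorem 4.1 have no multivariate CND for $\ell_2$. Combining Corollary 3.3(1) with Theorems 4.1 and 4.3 gives the following.

**Corollary 4.4.** *For a norm on $\mathbb R^d$ with $d\ge2$, the following are equivalent:*

1. *The unit ball has a vertex.*
2. *Every infinitely divisible family has a log-concave scalable CND.*
3. *Every nontrivial symmetric tradeoff function other than pure DP has a CND.*

## 5 Discussion

The local shape of the sensitivity ball governs both problems. With a vertex, the one-dimensional existence theorems carry over to all dimensions, with pure DP as the single exception. Without one, both have further exceptions.

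Two cases remain unclassified. The first is existence for norms without a vertex when $f(1)=1$, where Corollary 3.3 and Theorem 4.3 show that both outcomes occur. The second is log-concave noise that is canonical at only one scale. Theorem 3.2 gives a sufficient condition there, but not a necessary one, as the uniform CNDs of Awan and Dong show.

Our results concern exact privacy and make no claim about optimal accuracy. Definition 2.1 requires tightness in one direction only, and our constructions may add substantial noise in the others. Theorem 4.1 also relies on a fixed-point theorem, so an efficient sampler would need further work.

## A Appendix

We write points as $p=(x,y)$ and shifts as $z=(t,w)$ in $\mathbb R\times\mathbb R^{d-1}$. We put $e=(1,0)$ and $L=L_e$. A *fiber* is a line on which $y$ is constant. Other notation is local to each subsection. Definition 2.1 is preserved when the same invertible linear map is applied to the noise and to the unit ball.

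### A.1 Privacy loss and changes of coordinates

**Proof of Lemma 2.5.** Put $T=T(N,N+z)$. For $\gamma\ge0$,
$$H_z(\gamma)=\sup_\alpha\,[1-T(\alpha)-\gamma(1-\alpha)].$$
The reflection $p\mapsto z-p$ exchanges the two densities, so $H_z(\gamma)=1-\gamma+\gamma H_z(1/\gamma)$ for $\gamma>0$. Convex duality now gives part 1.

The same reflection shows that $\Lambda=|L_z|$ has the same law under both distributions, and that
$$H_z(\gamma)=\mathbb E\frac{(e^\Lambda-\gamma)_+}{1+e^\Lambda}\qquad(\gamma\ge1),$$
where the integrand is $1$ at $\Lambda=\infty$. So the law of $\Lambda$ determines $T$. By the Neyman–Pearson lemma, this law is that of $\Lambda_T$. Every nontrivial symmetric $f$ is the tradeoff function of an even density on $\mathbb R$ and its unit shift (Awan and Vadhan, 2023), so part 2 follows. ∎

**Lemma A.1.** *Let $N$ have an even density such that $L$ is nondecreasing in $x$ and $|L(N)|$ has the law of $\Lambda_f$. Let $j\in\{1,2\}$ and $K>0$. Suppose that*
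$$H_z\le H_e\text{ on }[1,\infty)\qquad\text{and}\qquad H_z(1)<H_e(1)$$
*for all $z\ne e$ with $t\ge0$ and $t^j+(K|w|)^j\le1$. If $j=1$, then $f$ has a CND for every norm with a vertex. If $j=2$, it has one for every norm.*

*Proof.* We choose coordinates in which $\|e\|=1$ and the unit ball lies in $\{|t|^j+(K|w|)^j\le1\}$. For $j=1$, use (1), take $t=\nu(z)$, and rescale $\ker\nu$. For $j=2$, rotate and scale a point of the ball with maximal Euclidean length to $e$, and then rescale the remaining coordinates.

Since $H_{-z}=H_z$, Lemma 2.5 gives properties 1 and 2 and shows that only $\pm e$ are tight. Property 3 holds for $e$ by assumption and for $-e$ by evenness. ∎

The function $f\equiv0$ has a CND for every norm, namely the uniform distribution on a sufficiently small ball. We exclude it in Sections A.3 and A.4.

### A.2 Proofs for log-concave CNDs

Let $(-M,M)$ be the interior of the support of $\rho$, with $M\le\infty$. Applying the definition of $T$ to $\phi$ and to $1-\phi$ shows that property 1 at every scale is equivalent to the following statement. For all tests $\phi$, all $z$, and all $|s|<M$,
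$$\mathbb E\phi(N)=F(s)\ \Longrightarrow\ F(s-\|z\|)\le\mathbb E\phi(N+z)\le F(s+\|z\|).\tag{4}$$

**Lemma A.2.** *Let $g$ be the density of a log-concave scalable CND, with $d\ge2$. In suitable coordinates, $\|e\|=1$ and*
$$g(x,y)=h(y)\,\rho(x-\psi(y))\quad\text{a.e.},$$
*where $h$ is an even log-concave density and $\psi$ is odd and differentiable almost everywhere.*

*Proof.* Let $0<m<M$. Tightness at scale $2m$ gives a test $\phi$ and a vector $\|v\|\le1$ with
$$\mathbb E\phi(N-mv)=F(m),\qquad \mathbb E\phi(N+mv)=F(-m).$$
Applying (4) from both endpoints forces $\|v\|=1$ and $\mathbb E\phi(N-sv)=F(s)$ for $|s|\le m$. Let $m\uparrow M$ along a sequence for which the vectors converge and the tests converge weak* in $L^\infty$. Translation is continuous in $L^1$. Taking the limiting vector as $e$, we obtain a single test with
$$\mathbb E\phi(N-se)=F(s)\qquad(|s|<M).\tag{5}$$

Let $-M<s'<s<M$. The convex function $f_{s-s'}$ lies above its tangent at $F(s)$, which has slope $\rho(s')/\rho(s)$. By (4) and (5), $\phi$ therefore maximizes
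$$\int\phi(x,y)\Big[\frac{g(x+s,y)}{\rho(s)}-\frac{g(x+s',y)}{\rho(s')}\Big]dx\,dy$$
over all tests. So almost everywhere the bracket is nonnegative where $\phi>0$ and nonpositive where $\phi<1$.

Apply this to all rational $s'<s$, and recall that a log-concave function on a line has at most two discontinuities. For almost every $(x,y)$, the function
$$G_x(s)=g(x+s,y)/\rho(s),\qquad |s|<M,$$
is then, up to a null set, nondecreasing if $\phi(x,y)>0$ and nonincreasing if $\phi(x,y)<1$.

Let $h$ be the marginal density of $y$, and fix $y$ with $h(y)>0$, outside a null set. The sets of $x$ for which $G_x$ is nondecreasing, respectively nonincreasing, are closed by local $L^1$ continuity. Their union has full measure, so they cover $\mathbb R$.

The set $J$ of $x$ for which $G_x$ is not a.e. zero is an open interval. The right side of (5) tends to $1$ and to $0$ at the two endpoints. So, for almost every $y$, the function $\phi(\cdot,y)$ is neither a.e. $0$ nor a.e. $1$ on $J$. Both closed sets therefore meet $J$. By connectedness, some $G_{x_0}$ is a positive constant.

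If $M<\infty$, then (5) also shows that $N-Me$ and $N+Me$ are mutually singular. Almost every fiber then has support of length at most $2M$. In all cases we conclude that $g(\cdot,y)=h(y)\rho(\cdot-x_0)$.

Thus $x_0$ is the conditional mean $\psi(y)=h(y)^{-1}\int xg(x,y)\,dx$. Set $\psi=0$ where $h=0$; then $\psi$ is odd. By Prékopa's theorem, marginals of log-concave functions are log-concave. Hence $h$, $\int x_+g\,dx$ and $\int x_-g\,dx$ are log-concave in $y$, and $\psi$ is differentiable almost everywhere. ∎

**Proof of Theorem 3.2.** The case $d=1$ is Theorem 2.3(1), so let $d\ge2$.

*Necessity.* Use Lemma A.2, and let $Y\sim h$. Fix $a\ge b$ and $z=(t,w)$ with $w\ne0$, and put $m=(a+b)/2$. Let $u(y)=a$ if $\langle y,w\rangle<0$, and $u(y)=b$ otherwise.

For $\eta>0$, the conditional distributions of $N$ and $N+\eta z$ on the fiber $y$ differ by the translation
$$\tau(y)=\eta t+\psi(y-\eta w)-\psi(y).$$
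On each fiber, accept on the half-line whose two conditional probabilities are $u(y)$ and $f_{|\tau(y)|}(u(y))$, where $f_0=\mathrm{Id}$. This test accepts $N$ with probability $m$. By (4),
$$m-f_{\eta\|z\|}(m)\ge(a-b)\,\mathbb P\big(-\eta|w|^2\le\langle Y,w\rangle<0\big)+\int h(y-\eta w)\big[u-f_{|\tau|}(u)\big]dy.$$

The density $h$ is bounded below near $0$. So for small $\eta$ the probability is at least $c_0\eta|w|$, with $c_0>0$ depending only on $h$. The last integrand is nonnegative. Divide by $\eta$ and apply Fatou's lemma as $\eta\downarrow0$. Since $h$ and $\nabla\psi$ are even, we get
$$\|z\|I(m)\ge c_0|w|(a-b)+\frac{I(a)+I(b)}2\,\mathbb E\big|t-\langle\nabla\psi(Y),w\rangle\big|.$$

In particular, $\nabla\psi(Y)$ is integrable. Put $\nu(z)=t-\langle\mathbb E\nabla\psi(Y),w\rangle$. The expectation above is at least $|\nu(z)|$, and $\|z-\nu(z)e\|\le C|w|$ for a constant $C$. This proves (2) with $v=e$. The case $w=0$ follows by continuity.

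*Sufficiency.* Let $N=Xv+Y$ be as in the statement, and let $h$ be the density of $Y$. The density of $N$ is even and log-concave, and $T(N,N+tv)=f_t$. It remains to prove (4). By approximation, we may assume that $\phi$ is smooth, has bounded gradient, and takes values in a compact subset of $(0,1)$.

Put $G(z)=\mathbb E\phi(N+z)$ and $u(y)=\mathbb E\phi(Xv+y)$. The one-dimensional case of (4), applied for each $y$, gives $|\partial_vG(0)|\le\mathbb E I(u(Y))$. For $w\in\ker\nu$, the function $\partial_wh$ is odd and bounded in absolute value by $2c\|w\|h$. Integration by parts gives
$$|\partial_wG(0)|=\tfrac12\Big|\int\big(u(y)-u(-y)\big)\partial_wh(y)\,dy\Big|\le c\|w\|\,\mathbb E|u(Y)-u(-Y)|.$$

Write $z=\nu(z)v+w$. Apply (2) with $a=u(Y)$ and $b=u(-Y)$, and then Jensen's inequality:
$$|\partial_zG(0)|\le\|z\|\,\mathbb E I\Big(\frac{u(Y)+u(-Y)}2\Big)\le\|z\|\,I(G(0)).$$
Translating $\phi$ gives this bound at every point. Since $(F^{-1})'=1/I$, the function $F^{-1}\circ G$ is $1$-Lipschitz, which is (4). ∎

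**Proof of Corollary 3.3.** Let $a\ge b$, $m=(a+b)/2$ and $\bar I=(I(a)+I(b))/2\le I(m)$.

*Part 1.* Concavity gives $a-b\le2\min\{m,1-m\}\le I(m)/I(1/2)$. So (1) implies (2), with a different constant. If $\log\rho$ is affine on an interval, then $\bar I=I(m)$ for some $a>b$, and (2) implies (1).

*Part 2.* Put $q'=\min\{p,2\}$, the exponent conjugate to $q$. Assume (2). Taking $a=b$ shows that $\nu$ supports the ball at $v$. The uniform smoothness of $\ell_p$ (Ball, Carlen and Lieb, 1994) gives
$$\|v+w\|+\|v-w\|\le2+C\|w\|^{q'}.$$
For $w\in\ker\nu$ we have $\|v-w\|\ge1$, so $\|v+w\|\le1+C\|w\|^{q'}$. Taking $z=v+w$ with $\|w\|=s$ in (2) gives
$$I(m)-\bar I\ge cs(a-b)-Cs^{q'}I(m).$$
Maximizing over $s>0$ proves (3).

Conversely, (3) implies $\bar I^q+c(a-b)^q\le I(m)^q$. Hölder's inequality then gives (2) for $\ell_{q'}$, with $v=e$ and $\nu(z)=t$. This covers $p\le2$. Every norm has coordinates in which $\|e\|=1$ and $|z|\le\|z\|$. So (2) for $\ell_2$ implies (2) for every norm, after decreasing $c$. This covers $p>2$ and also proves the first claim of part 3.

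*Part 3.* In the sense of distributions, $-(\log\rho)''\ge\kappa$ on $(-M,M)$ is equivalent to $-I''\ge\kappa/I$. Condition (3) with $q=2$ implies such a bound, since normalized second differences converge to $I''$ as distributions. For the converse, use
$$I(m)-\bar I=\frac12\int_b^a\Big(\frac{a-b}2-|u-m|\Big)(-I'')(du).\tag{6}$$
Concavity and positivity give $I\le2I(m)$ on $[b,a]$. So the right side is at least $\kappa(a-b)^2/(16I(m))$. ∎

**Calculation for Example 3.4.** Put $l(u)=\log(1/u)$. The tail estimate $F(-x)\asymp x^{1-r}e^{-x^r}$ for large $x$ gives
$$I(u)\asymp u\,l(u)^{1-1/r},\qquad -I''(u)\asymp l(u)^{1-2/r}/I(u)\qquad(0<u\le3/8).$$
On $[1/8,7/8]$ we have $-I''(u)\asymp|u-1/2|^{r-2}$.

Insert these estimates in (6). Taking $m=1/2$ and $a-b\to0$ in (3) forces $r\le q$. Taking $a=3m/2$, $b=m/2$ and $m\to0$ forces $q-1-q/r\ge0$, that is, $r\ge q'$.

Conversely, let $q'\le r\le q$, and assume $m\le1/2$ by symmetry. Restrict (6) to the middle half of $[b,a]$, which lies in $[m/2,3m/2]$. For $m\le1/4$, the left side of (3) is at least a constant times
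$$(a-b)^2m^{q-2}l(m)^{q-1-q/r}\gtrsim(a-b)^q.$$
For $m\ge1/4$, the bound $-I''(u)\gtrsim|u-1/2|^{q-2}$ gives the same conclusion. ∎

### A.3 Layered staircase densities and the proof of Theorem 4.1

Suppose that $\Lambda_f$ is nonconstant. Let $\chi(b)=\mathbb P(\Lambda_f\le b)$ and $b^*=\operatorname{ess\,sup}\Lambda_f\le\infty$. Choose $a,a'$ with $\operatorname{ess\,inf}\Lambda_f<a<a'<b^*$, and define the positive constants
$$\kappa=(1-e^{a-a'})\tanh(a'/2)\,(1-\chi(a')),\qquad\beta=\min\Big\{\frac12,\frac{\kappa}{24ae^a}\Big\}.$$

Consider *thresholds* $s_b(y)\in[0,\infty)$, for $0<b<b^*$, that are nondecreasing in $b$ and even and $1$-Lipschitz in $y$. Define
$$n_b^\pm(x,y)=\big\lceil\pm x-\tfrac12-s_b(y)\big\rceil,$$
$$U=\int_0^{b^*}\big[(n_b^+)_++(n_b^-)_+\big]db,\qquad W=-\beta\int_0^a(n_b^++n_b^-)\,db,\qquad V=U+W.$$
Equivalently,
$$V=\int_0^{b^*}\big[k_b(n_b^+)+k_b(n_b^-)\big]db,\qquad k_b(n)=n_+-\beta n\,1\{b\le a\}\ge0.$$
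The value $V=\infty$ is allowed. When $e^{-V}$ is integrable, let $N=(X,Y)$ have density $g\propto e^{-V}$. This density is even in $x$ and in $y$.

We record three facts. First, $U$ vanishes for $|x|\le1/2$ and is nondecreasing in $|x|$. The function $W$ is $1$-periodic in $x$, and
$$\Big|W(x,y)-2\beta\int_0^as_b(y)\,db\Big|\le\beta a\le a/2.\tag{7}$$

Second, replacing $p$ by $p-e$ lowers $n_b^+$ by one and raises $n_b^-$ by one. So, wherever it is defined,
$$L(x,y)=\operatorname{sign}(x-\tfrac12)\int_0^{b^*}1\{s_b(y)<|x-\tfrac12|\}\,db.\tag{8}$$
In particular, $L$ is nondecreasing in $x$.

Third, let $R_b=\{x>1/2+s_b(y)\}$, and let $P$ and $Q$ be the laws of $N$ and $N+e$. By (8), $Q(R_b)\ge e^bP(R_b)$. By evenness, $Q(R_b)+P(R_b)=\mathbb P(|X-1/2|>s_b(Y))$. Hence
$$\mathbb P\big(|X-s_b(Y)|\le\tfrac12\big)=Q(R_b)-P(R_b)\ge\tanh(b/2)\,\mathbb P\big(|X-\tfrac12|>s_b(Y)\big).\tag{9}$$

**Lemma A.3** (Placing the steps). *There are thresholds for which $e^{-V}$ is integrable and*
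$$\mathbb P\big(|X-\tfrac12|\le s_b(Y)\big)=\chi(b)\qquad(0<b<b^*).\tag{10}$$

*Proof.* Put $\sigma=2\beta\int_0^a\chi(b)\,db>0$ and $\psi(y)=(|y|-r_0)_+$. Choose $r_0$ so large that
$$2e^a\int\psi e^{-\sigma\psi}\,dy\le\int e^{-\sigma\psi}\,dy.\tag{11}$$
This is possible because the two sides have orders $r_0^{d-2}$ and $r_0^{d-1}$. Define
$$\bar\xi(b)=\frac{\coth(a/2)}{1-\chi(\max\{a,b\})}.$$
Let $\mathcal C$ be the set of nondecreasing functions $\xi$ on $(0,b^*)$ with $0\le\xi\le\bar\xi$, identified when they agree almost everywhere. By Helly's selection theorem and dominated convergence, $\mathcal C$ is a compact convex subset of $L^1(e^{-b}\,db/\bar\xi(b))$.

To $\xi\in\mathcal C$ we associate the thresholds
$$s_b(y)=\xi(b)+\chi(b)\psi(y).$$
By (7) and the bound $U\ge a(|x|-1/2-s_a(y))_+$,
$$e^{-V}\le\exp\Big(\tfrac a2-\sigma\psi(y)-a\big(|x|-\tfrac12-\bar\xi(a)-\psi(y)\big)_+\Big).\tag{12}$$
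This majorant is integrable and does not depend on $\xi$. Since $U=0$ for $|x|\le1/2$, (7) also gives
$$g(x,y)\le e^a\,e^{-\sigma\psi(y)}\Big/\int e^{-\sigma\psi}.\tag{13}$$

*The map.* For $s\ge0$ and $0\le q<1$, let
$$\Pi(s,q)=\mathbb P\big(|X-\tfrac12|\le s+q\psi(Y)\big).$$
By (11) and (13), $0\le\Pi(s,q')-\Pi(s,q)\le q'-q$ for $q\le q'$. In particular, $\Pi(0,q)\le q$.

The function $\Pi(\cdot,q)$ is continuous and tends to $1$. It is strictly increasing while it is below $1$, because on each fiber $\{g>0\}$ is an interval containing $1/2$. So $\Pi(s,q)=q$ has a unique solution $s=r(q)\ge0$. The function $r$ is nondecreasing, since $\Pi(r(q),q')\le q'$ for $q\le q'$. Therefore
$$(\mathcal T\xi)(b)=\min\{r(\chi(b)),\bar\xi(b)\}$$
defines a map from $\mathcal C$ to itself.

*Continuity.* By passing to subsequences, it suffices to consider $\xi_j\to\xi$ almost everywhere. By Fubini's theorem, almost every $(x,y)$ has two properties: the numbers $\pm x-1/2-s_b(y)$ are nonintegers for almost every $b$, and $|x|\ne1/2+\sup_bs_b(y)$. At such a point, the integrands defining $V_j$ are uniformly bounded and converge for almost every $b$.

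If $b^*<\infty$ or $|x|<1/2+\sup_bs_b(y)$, the integrands are eventually supported in a fixed bounded interval, so $V_j\to V$. Otherwise $V=\infty$, and $V_j\to\infty$ by Fatou's lemma. By (12), $g_j\to g$ in $L^1$, so $\Pi_j\to\Pi$ uniformly. Strict monotonicity gives $r_j(q)\to r(q)$ for each $q$, and dominated convergence gives $\mathcal T\xi_j\to\mathcal T\xi$.

*The fixed point.* By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. Let $\xi$ be one, represented so that $\xi=\min\{r\circ\chi,\bar\xi\}$ everywhere. We show that $r\circ\chi\le\bar\xi$. Then $\xi=r\circ\chi$, which is (10).

Let $b\ge a$. There is nothing to prove unless $\xi(b)=\bar\xi(b)$. By (8), $g(x-1,y)\ge g(x,y)$ for $x\ge1/2$. On each fiber, the unit intervals centered at $s,s-1,\dots,s-\lfloor s\rfloor$ thus have nondecreasing masses. The first of them therefore has conditional probability at most $1/s$. Since $s_b\ge\bar\xi(b)$, inequality (9) gives
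$$\mathbb P\big(|X-\tfrac12|>s_b(Y)\big)\le\coth(a/2)/\bar\xi(b)=1-\chi(b).$$
Hence $r(\chi(b))\le\bar\xi(b)$. For $b<a$, we have $r(\chi(b))\le r(\chi(a))\le\bar\xi(a)=\bar\xi(b)$. ∎

From now on, $g$ is the density given by Lemma A.3. When $p$ is replaced by $p-z$, the argument of the ceiling in $n_b^+$ decreases by an amount in $[t-|w|,t+|w|]$. The argument in $n_b^-$ increases by an amount in the same interval.

**Lemma A.4** (Pointwise comparisons).

1. *If $p\in R_a$, $0\le\tau\le1$ and $t+|w|\le\tau$, then $g(p-z)\le g(p-\tau e)$. In particular, $g(\cdot,y)$ is nonincreasing on $(s_a(y)-1/2,\infty)$.*
2. *If $p\notin R_a\cup(-R_a)$ and $|t|+|w|\le1$, then $g(p-z)\le e^ag(p)$.*

*Proof.* For part 1, we have $n_b^-(p-z)\le n_b^-(p-\tau e)\le0$, and $k_b$ is nonincreasing on the nonpositive integers. We also have $n_b^+(p-z)\ge n_b^+(p-\tau e)$. If $b\le a$, the latter integer is nonnegative, and $k_b$ is nondecreasing on the nonnegative integers. If $b>a$, then $k_b$ is nondecreasing everywhere. Integrating over $b$ gives $V(p-z)\ge V(p-\tau e)$.

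For part 2, the integrand of $V(p)$ vanishes for $b>a$, while that of $V(p-z)$ is nonnegative. Let $b\le a$. Each of $n_b^\pm$ changes by at most one. Such a change lowers $k_b(n)$ by at most $1-\beta$ if $n\ge1$, and by at most $\beta$ if $n\le0$. At most one of $n_b^\pm(p)$ is positive, and $\beta\le1/2$, so the integrand drops by at most one. Thus $V(p)\le V(p-z)+a$. ∎

**Lemma A.5** (Large privacy loss). *If $t\ge0$, $t+2|w|\le1$ and $\gamma\ge e^a$, then $H_z(\gamma)\le H_e(\gamma)$.*

*Proof.* Put
$$D(s)=\int_{R_a}\big(g(p-se)-\gamma g(p)\big)_+dp,\qquad\tau=t+|w|,\qquad\tau'=(|w|-t)_+.$$
Then $\tau+\tau'\le1$. By Lemma A.4(2), only $R_a$ and $-R_a$ contribute to $H_z(\gamma)$. Applying Lemma A.4(1) to $z$ and to $-z$ gives $H_z(\gamma)\le D(\tau)+D(\tau')$.

For $A\ge B\ge C\ge0$ and $\gamma\ge1$,
$$(A-\gamma C)_+\ge(A-\gamma B)_++(B-\gamma C)_+.$$
On $R_a$ we may take $A=g(p-(\tau+\tau')e)$, $B=g(p-\tau e)$ and $C=g(p)$, and there $A\le g(p-e)$. Integrating and using $R_a-\tau e\supset R_a$ gives $H_e(\gamma)\ge D(\tau')+D(\tau)$. ∎

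**Lemma A.6** (Small privacy loss). *If $t\ge|w|$, $t+2|w|\le1$ and $1\le\gamma\le e^a$, then*
$$H_z(\gamma)\le H_e(\gamma)-\kappa(1-t)/4.$$

*Proof.* We compare the two integrands on $R_{a'}$ and on its complement. Put $\tau=t+|w|$, so that $1-\tau\ge(1-t)/2$.

On $R_{a'}$, we have $g(p-z)\le g(p-\tau e)\le g(p-e)$ and $\gamma g(p)\le e^{a-a'}g(p-e)$. The integrand of $H_e$ therefore exceeds that of $H_z$ by at least
$$\min\{g(p-e)-g(p-\tau e),\ g(p-e)-\gamma g(p)\}\ge(1-e^{a-a'})\big(g(p-e)-g(p-\tau e)\big).$$
By the monotonicity in Lemma A.4(1),
$$\int_{R_{a'}}\big(g(p-e)-g(p-\tau e)\big)dp=\int\!\!\int_{s_{a'}(y)-1/2}^{s_{a'}(y)+1/2-\tau}g\,dx\,dy\ge(1-\tau)\,\mathbb P\big(|X-s_{a'}(Y)|\le\tfrac12\big).$$
By (9) and (10), the total gain on $R_{a'}$ is at least $\kappa(1-t)/2$.

For the complement, put $p^*=p-e$ if $x\ge1/2$, and $p^*=p$ otherwise. We claim that $U(p-z)\ge U(p^*)$. In the first case, only $n_b^+$ contributes to $U(p^*)$, and $n_b^+(p-z)\ge n_b^+(p-e)$ because $t+|w|\le1$. In the second case, only $n_b^-$ contributes, and $n_b^-(p-z)\ge n_b^-(p)$ because $t\ge|w|$.

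Since $W(p^*)=W(p-e)$ and $e^{s}\ge1-|s|$, the claim gives
$$g(p-z)\le g(p^*)+g(p-z)\,|W(p-z)-W(p-e)|.$$
In both cases, $(g(p^*)-\gamma g(p))_+$ is at most the integrand of $H_e$. So the total loss outside $R_{a'}$ is at most
$$E=\int g(p)\,|W(p)-W(p+z-e)|\,dp.$$

The second factor is periodic in $x$. The identity $\int_0^1|\lceil x+c\rceil-\lceil x+c'\rceil|\,dx=|c-c'|$ bounds its integral over one period by
$$2\beta a(1-t+|w|)\le3\beta a(1-t).$$
On each fiber, $e^{-U}$ is unimodal and equals its maximum $1$ on $[-1/2,1/2]$. Therefore
$$\sum_{k\in\mathbb Z}e^{-U(x+k,y)}\le1+\int e^{-U(s,y)}ds\le2\int e^{-U(s,y)}ds.$$
By (7), $\sum_kg(x+k,y)\le2e^a\int g(s,y)\,ds$. Thus $E\le6\beta ae^a(1-t)\le\kappa(1-t)/4$. Subtracting this from the gain proves the lemma. ∎

**Proof of Theorem 4.1.** Pure DP has no CND by Theorem 2.3(2). For every other nontrivial $f\not\equiv0$, the variable $\Lambda_f$ is nonconstant, so the construction above applies. By (8) and (10),
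$$\mathbb P(|L(N)|<b)\le\chi(b)\le\mathbb P(|L(N)|\le b)\qquad(0<b<b^*),$$
and $|L|\le b^*$. So $|L(N)|$ has the law of $\Lambda_f$.

Since $a<b^*$, we have $H_e(e^a)>0$. By continuity of translation, we can choose $K\ge2$ such that
$$\int|g(p-z)-g(p)|\,dp<H_e(e^a)\qquad\text{whenever }|z|\le2/K.$$

Let $z\ne e$ satisfy $t\ge0$ and $t+K|w|\le1$. For $\gamma\ge e^a$, Lemma A.5 gives $H_z(\gamma)\le H_e(\gamma)$. Now let $1\le\gamma\le e^a$. If $t\ge|w|$, Lemma A.6 gives $H_z(\gamma)<H_e(\gamma)$. If $t<|w|$, then $|z|\le2/K$, so $H_z(\gamma)<H_e(e^a)\le H_e(\gamma)$. Lemma A.1 with $j=1$ completes the proof. ∎

### A.4 Tapered densities and the proof of Theorem 4.2

Let $\delta=1-f(1)\in(0,1)$. Let $\lambda$ be the quantile function of $\Lambda_f$, which is finite on $(0,1-\delta)$. Choose $\eta>0$ with $(1+\eta)(1-\delta+2\eta)<1$, and put
$$\theta=\int_0^{1-\delta}\tanh(\lambda(q)/2)\,dq,\qquad A(x)=1+\eta e^{-|x|}.$$

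*The axial profile.* Set $g_0=\theta+\eta$ on $[-1/2,1/2]$. For $x>1/2$, define $q(x)$ and $g_0(x)$ successively on unit intervals by
$$\int_0^{q(x)}\frac{du}{1+e^{-\lambda(u)}}=\int_{1/2}^xA(s)g_0(s-1)\,ds,\qquad g_0(x)=e^{-\lambda(q(x))}g_0(x-1).$$
Stop at the point $M$ where $q$ reaches $1-\delta$. The function $q$ is increasing and locally Lipschitz, and
$$q'(x)=A(x)\big(g_0(x)+g_0(x-1)\big)\quad\text{a.e.}\tag{14}$$
Iterating the recursion shows that $g_0$ is nonincreasing on $[-1/2,M)$.

Let $\Delta(x)=\int_{x-1}^xg_0$. Then $\Delta(1/2)=\theta+\eta$ and $\Delta'=-\tanh(\lambda(q)/2)\,q'/A$. Since $A\ge1$, we have $\Delta\ge\eta$ throughout. By (14), $q(x+1)-q(x)\ge\Delta(x)\ge\eta$ as long as $x+1<M$, so $M<\infty$. Since $A\le1+\eta$ and $\theta\le1$, we also have $\Delta(M)\le2\eta$.

Extend $g_0$ evenly, with $g_0=0$ for $|x|\ge M$. By (14),
$$\int g_0=\int_{1/2}^M\big(g_0(x)+g_0(x-1)\big)dx+\Delta(M)\le1-\delta+2\eta.$$

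*The density.* Let $B_x\subset\mathbb R^{d-1}$ be the centered Euclidean ball of volume $A(x)$. Put $g_1(x,y)=g_0(x)1\{y\in B_x\}$, which has mass less than one. Spread the remaining mass uniformly over $[-1/2,1/2]\times S$, where $S$ is a centered annulus disjoint from $B_0$. Call this part $g_2$, and let $g=g_1+g_2$.

Each fiber of $g$ is a multiple of $g_0$ truncated to a symmetric interval. So $L$ is nondecreasing in $x$.

The law of $|L(N)|$ may be computed under the average of the laws of $N$ and $N+e$. For $x>1/2$, the loss is finite exactly when $x<M$ and $y\in B_x$, and it then equals $\lambda(q(x))$. By (14), this region and its reflection about $x=1/2$ together carry mass $q'(x)\,dx$ over $dx$. The remaining mass $\delta$ has infinite loss. So $|L(N)|$ has the law of $\Lambda_f$.

*Axial shifts.* Define $H^1_z$ from $g_1$ in the same way as $H_z$ from $g$. Then $H_z\le H_z^1+\int g_2$, with equality for $z=e$. So it suffices to compare the functions $H_z^1$.

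Let $0\le t\le1$ and $\gamma\ge1$. A fiber whose support has length at most one contributes its whole mass to $H_e^1$, and at most that to $H^1_{te}$. On every other fiber,
$$g_1(x-t,y)\le g_1(x,y)\quad(x\le\tfrac12),\qquad g_1(x-t,y)\le g_1(x-1,y)\quad(x\ge\tfrac12).$$
On these fibers the integrand of $H_{te}^1$ is at most that of $H_e^1$. Keeping only the difference on $\{x>M,\ y\in B_M\}$ gives
$$H_e^1(\gamma)-H_{te}^1(\gamma)\ge\int_{M-1}^{M-t}g_0\ge(1-t)\Delta(M)\ge\eta(1-t).\tag{15}$$

*Transverse shifts.* For $z=(t,w)$, the difference $H^1_z(\gamma)-H^1_{te}(\gamma)$ equals
$$\int\min\{g_0(x-t),\gamma g_0(x)\}\Big[\operatorname{vol}(B_{x-t}\cap B_x)-\operatorname{vol}\big((B_{x-t}+w)\cap B_x\big)\Big]dx.$$
Below, $c$ and $C$ are positive constants independent of $z$ and $\gamma$. The minimum is at most $\theta+\eta$, and vanishes unless $|x|,|x-t|<M$. The bracket is at most $C|w|$, and vanishes if the two radii differ by at least $|w|$. On the relevant range, the radii differ by at least
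$$c\,\big||x|-|x-t|\big|=c\min\{t,|2x-t|\}.$$
So the integral is at most $C|w|^2$ if $ct\ge|w|$, and at most $C|w|$ in any case.

Suppose that $t^2+K^2|w|^2\le1$, with $K\ge2/c$. If $ct\ge|w|$, the integral is at most $2C(1-t)/K^2$. Otherwise $t\le1/2$, and the integral is at most $C/K\le2C(1-t)/K$. For large $K$, (15) therefore gives $H_z(\gamma)\le H_e(\gamma)-\eta(1-t)/2$ for all $\gamma\ge1$. Lemma A.1 with $j=2$ completes the proof. ∎

### A.5 Rigidity of the tails and the proof of Theorem 4.3

Suppose that $g$ is the density of a CND, and choose coordinates in which $e$ is tight. By Lemma 2.5, $L\in\{0,\pm\epsilon\}$ almost surely, and $g(p-z)\le e^\epsilon g(p)$ almost everywhere for each $\|z\|\le1$. Iterating this bound shows that $g>0$ almost everywhere. So $V=-\log g$ satisfies
$$|V(p+z)-V(p)|\le\epsilon\quad\text{a.e., for each }\|z\|\le1.\tag{16}$$

By property 3, for almost every $p$ the sequence $k\mapsto V(p+ke)$ is convex, with increments in $\{0,\pm\epsilon\}$. Since $\sum_kg(p+ke)<\infty$, the increments are eventually $\epsilon$ on the right and $-\epsilon$ on the left. Hence $V=\max\{B_+,B_-,W\}$ almost everywhere, where
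$$B_\pm(p)=\lim_{k\to\infty}\big(V(p\pm ke)-k\epsilon\big),\qquad W(p)=\min_kV(p+ke).$$
The function $W$ is periodic along $e$. The functions $B_\pm$ are finite almost everywhere and satisfy $B_\pm(p\pm e)=B_\pm(p)+\epsilon$. They inherit (16), so they are locally essentially bounded by Fubini's theorem.

*The tails are constant in a tangent direction.* Let $\tilde B$ be a mollification of $B_+$. For every $p$, the function $z\mapsto\tilde B(p+z)$ attains its maximum over the unit ball at $e$. If $\|e\|<1$, then $\nabla\tilde B\equiv0$, which contradicts $\tilde B(p+e)=\tilde B(p)+\epsilon$. So $\|e\|=1$, and $\nabla\tilde B$ is everywhere a nonnegative multiple of a supporting functional at $e$. In particular, $B_+$ is nondecreasing along $e$, up to null sets.

Since $e$ is not a vertex, some $\zeta\ne0$ is annihilated by all its supporting functionals. Thus $B_+$ is invariant under translation along $\zeta$. By evenness, so is $B_-$.

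*Total variation increases to first order.* Put
$$u(p)=\min\{g(p),g(p-e)\}=\exp\big(-\max\{B_+(p),B_-(p-e),W(p)\}\big).$$
The invariances above give
$$\min\{g(p),g(p-e-s\zeta)\}=\min\{u(p),u(p-s\zeta)\}\quad\text{a.e.}$$
Since $H_z(1)=1-\int\min\{g(p),g(p-z)\}\,dp$, we obtain
$$H_{e+s\zeta}(1)-H_e(1)=\frac12\int|u(p)-u(p-s\zeta)|\,dp\ge cs\qquad(0<s\le1)\tag{17}$$
for some $c>0$. The inequality holds because the integral is subadditive in $s$ and tends to $2\int u>0$ as $s\to\infty$.

*Total variation is Lipschitz along $e$.* We have
$$V(p)=B_+(p)+\sum_{k\ge1}\big(\epsilon-L(p+ke)\big).$$
Along almost every fiber, after a change on a null set, the first term is nondecreasing and rises by $\epsilon$ per unit length. The second is nonincreasing and falls by at most $2\epsilon$ per unit length. So $V$ has variation at most $3\epsilon$ on each unit interval. The variation of $g$ on that interval is then at most $C=3\epsilon e^{3\epsilon}$ times its integral there. Summing over intervals and integrating over fibers gives
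$$|H_{z-\eta e}(1)-H_z(1)|\le\int|g(p-\eta e)-g(p)|\,dp\le C|\eta|.\tag{18}$$

*The contradiction.* The one-sided derivative of the norm at $e$ in the direction $\zeta$ is the maximum of $\nu(\zeta)$ over the supporting functionals, which is zero. Hence, as $s\downarrow0$,
$$z=\frac{e+s\zeta}{\|e+s\zeta\|}=(1-\eta)e+s'\zeta,\qquad\eta=o(s),\quad s'\sim s.$$
For small $s$, (17) and (18) give $H_z(1)\ge H_e(1)+cs'-C|\eta|>H_e(1)$. Since $\|z\|=1$, this contradicts property 1. ∎
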